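\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}

\title{An exact excitation threshold for independently tuned adaptive cooperation of nonredundant mobile manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the excitation-free guarantee of the distributed adaptive cooperation scheme of Ren and Hirche extends to constant gains. We consider nonredundant mobile manipulators that grasp an object rigidly, have constant load shares and know the desired trajectory exactly. Each robot chooses the slope $\Lambda_i$ of its own sliding variable. With exact kinematics, worst-case stability is governed by an index that measures how well the regressors of different robots can be told apart. Its critical value is $(\sqrt{\Lambda_{\max}}-\sqrt{\Lambda_{\min}})/(\sqrt{\Lambda_{\max}}+\sqrt{\Lambda_{\min}})$. Below this value we construct a persistently exciting task on which tracking fails from almost every initial state, for all constant gains and all communication graphs. Above it, suitable high gains give exponential tracking of every regular task with a stable platform posture, from small motion errors and any prescribed ball of parameter errors. Equal slopes do not remove the difficulty. For two robots and a suitable grasp geometry, arbitrarily small kinematic and dynamic estimation errors produce an arbitrarily large internal wrench. Finally, for unequal slopes, both state-dependent robust gains proposed with the scheme fail from certain initial states.
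\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{eams} of mobile manipulators can carry objects that are too large for one robot. A distributed adaptive design is attractive for such teams, since every member can keep its own parameter estimates and choose its own gains. A rigid grasp, however, forces all the adaptive loops to act on one motion. If the robots evaluate that motion differently, their estimates can grow against each other while the resulting wrenches almost cancel.

Ren and Hirche~\cite{RH} proposed a scheme for this setting that adapts to both kinematic and dynamic uncertainty. Their Theorem~2 asserts stability and asymptotic tracking without persistent excitation (PE), and it imposes no relation between the sliding slopes of different robots. The proof uses a robust gain that dominates the measured contact wrench and is singular at zero sliding error. They note that this measurement lags in practice and suggest a term of constant magnitude instead. The natural improvement would be to obtain the same guarantee with an ordinary constant gain. We show that this is impossible and find exactly how much excitation it requires.

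\subsection{Related Work}
Decentralized versions of the Slotine--Li controller~\cite{SL} were developed in~\cite{LA,VMD,CSS}. In these works the motion errors of all robots derive from one object-level sliding variable, so the internal wrenches drop out of the Lyapunov derivative. Culbertson, Slotine and Schwager~\cite{CSS} obtain tracking without PE in this way, even for unknown grasp points, under the assumption of a common measurement. The scheme of~\cite{RH} gives up the common sliding variable and adds an adaptive Jacobian of the kind introduced in~\cite{CLS}.

Instability and parameter drift in adaptive systems are classical subjects~\cite{Rohrs,LSR}. The closest precedent for our mechanism is the study of split algorithms by Williamson, Anderson and Johnson~\cite{WAJ}. There, different parameters are updated with differently filtered errors, and the usual excitation and positive-realness conditions no longer settle local stability. To our knowledge, neither an exact threshold nor a mechanical example that defeats all constant gains was known for cooperating robots. A recent impossibility result that also covers all scalar gains concerns PID regulation of a single manipulator~\cite{ZZG}.

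Several of our tools are borrowed. The determinant sign argument comes from multivariable integral control~\cite{Nied,Morari}. The convergence proof combines passivity and averaging~\cite{Anderson} with a standard strictification of Lyapunov functions~\cite{MM}. The drift estimate is a Tikhonov argument~\cite{Khalil}.

\subsection{Contribution}
For nonredundant robots with exact task allocation and constant load shares, we prove the following.
\begin{itemize}
\item[1)] For any unequal slopes there is a task on which the constant-gain scheme fails from almost every initial state, even with exact kinematics. Its separation index can be any positive number below an explicit value $\mu^*$ (Theorem~\ref{th:low}).
\item[2)] The value $\mu^*$ is exact for every team size. With exact kinematics, every regular task with a larger index is tracked from small motion errors under suitable constant gains (Theorem~\ref{th:up}).
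\item[3)] With equal slopes and constant gains, the internal wrench admits no bound that is uniform over grasp geometries, however small the initial kinematic and dynamic errors are (Theorem~\ref{th:kin}).
\item[4)] With unequal slopes, neither state-dependent robust gain of~\cite{RH} gives tracking with bounded signals from all initial states (Theorem~\ref{th:rob}).
\end{itemize}

\section{Problem Formulation}
\subsection{Preliminaries}
Consider $N\ge2$ robots. Let $x\in\mathbb R^m$ be the pose of the operational frame of the object, $x_d$ its desired value and $e=x-x_d$. The Euclidean norm is $|\cdot|$, and $\tilde\theta=\hat\theta-\theta$ denotes an estimation error. We identify $\mathbb R^2$ with $\mathbb C$ and write $j=\sqrt{-1}$. A complex factor acts as a real $2\times2$ matrix, whose transpose is the conjugate factor.

\begin{assumption}\label{as:1}
The grasp is rigid, and the end-effector frames are placed at the operational frame. The reduced Jacobians $J_i$ are square and invertible. The load shares $\beta_i\ge0$ are constant scalars with sum one. The desired internal wrench is zero.
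\end{assumption}

\begin{assumption}\label{as:2}
Task allocation is exact, so every robot uses the reference $x_d$. Estimated Jacobians are inverted without damping. The slopes $\Lambda_i$ are positive scalars.
\end{assumption}

These assumptions hold throughout. In the negative results they select a favorable special case of~\cite{RH}. In the positive result they are restrictions.

\subsection{Dynamics and control of the interconnected system}
Let $\eta$ collect the platform coordinates that are not determined by $x$. We call it the \emph{posture}. It obeys $\dot\eta=h(x,\eta)\dot x$. Multiplying the distributed model of~\cite{RH} by $J_i^{-T}$ gives
\begin{equation}\label{eq:model}
M_i\ddot x+C_i\dot x+G_i=u_i-F_{I,i},\qquad \sum_iF_{I,i}=0 .
\end{equation}
Here $F_{I,i}$ is the internal wrench, and the left side includes the share $\beta_i$ of the object dynamics. The matrix $M_i$ is positive definite and $\dot M_i-2C_i$ is skew symmetric. For a reference velocity $v$,
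\[
M_i\dot v+C_iv+G_i=Y_{0,i}+Y_i(x,\eta,\dot x,v,\dot v)\theta_i ,
\]
where $Y_{0,i}$ is known and $\theta_i$ contains the unknown dynamic parameters of robot $i$, if any.

Let $\hat J_i$ be the estimated Jacobian, $E_i=\hat J_iJ_i^{-1}$, $Y_{k,i}$ the kinematic regressor and $\mathcal N_i$ the neighbor set. The observer error $\tilde x_{o,i}$ and kinematic parameter error of~\cite{RH} satisfy
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\tilde x}_{o,i}&=-\alpha_i\tilde x_{o,i}+Y_{k,i}\tilde\theta_{k,i},\\
\dot{\tilde\theta}_{k,i}&=-\Gamma_{k,i}Y_{k,i}^T\tilde x_{o,i},
\end{aligned}
\end{equation}
where scalar factors have been absorbed into $\Gamma_{k,i}$. In task coordinates their controller is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\gamma_i&=\varepsilon_i\textstyle\sum_{l\in\mathcal N_i}(\tilde x_{o,i}-\tilde x_{o,l}),\\
v_i&=E_i^{-1}\Big[\dot x_d-\gamma_i-\Lambda_i\Big(e+\tilde x_{o,i}+\textstyle\int_0^t\gamma_i\Big)\Big],\\
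s_i&=\dot x-v_i,\qquad \dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i,\\
u_i&=Y_{0,i}+Y_i\hat\theta_i-K_is_i,\\
K_i&=K_{s,i}E_i^TE_i+K_{\vartheta,i}(J_iJ_i^T)^{-1}+k_{r,i}I ,
\end{aligned}
\end{equation}
with $Y_{0,i}$ and $Y_i$ evaluated at $v=v_i$. By \emph{constant gains} we mean positive constants $\alpha_i,\varepsilon_i,K_{s,i},K_{\vartheta,i}$, constant positive definite matrices $\Gamma_i,\Gamma_{k,i}$, and constants $k_{r,i}\ge0$. State-dependent $k_{r,i}$ are treated in Section~\ref{sec:rob}.

Substituting \eqref{eq:ctrl} into \eqref{eq:model} gives
\begin{equation}\label{eq:FI}
F_{I,i}=Y_i\tilde\theta_i-M_i\dot s_i-(C_i+K_i)s_i .
\end{equation}
Summing over the robots gives the closed loop
\begin{equation}\label{eq:cl}
\begin{gathered}
\sum_i\big[M_i\dot s_i+(C_i+K_i)s_i\big]=\sum_iY_i\tilde\theta_i,\\
\dot{\tilde\theta}_i=-\Gamma_iY_i^Ts_i .
\end{gathered}
\end{equation}
We write $M,C,K$ for the sums of $M_i,C_i,K_i$.

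The team is \emph{calibrated} if all $\tilde\theta_{k,i}$ and $\tilde x_{o,i}$ vanish initially. By \eqref{eq:obs} they then vanish forever, the graph plays no role, and
\[
s_i=\dot e+\Lambda_ie .
\]
The state of a calibrated team is $(e,\dot e,\tilde\theta,\eta)$.

\begin{remark}\label{rem:common}
For a calibrated team with equal slopes, all $s_i$ equal one vector $s$. Then $\frac12s^TMs+\frac12\sum_i\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i$ has derivative $-s^TKs$. This is the known argument that needs no excitation~\cite{LA,CSS}.
\end{remark}

\subsection{Regular and separated tasks}
A \emph{task} consists of the robots, the object, the grasp and a nominal motion $(x_d,\eta_d)$ with $\dot\eta_d=h(x_d,\eta_d)\dot x_d$. Its nominal regressors are $Y_i^*(t)=Y_i(x_d,\eta_d,\dot x_d,\dot x_d,\ddot x_d)$.

\begin{definition}\label{def:reg}
A task is \emph{regular} if the following hold.
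\begin{itemize}
\item The first three derivatives of $x_d$ are bounded.
\item In a tube of fixed radius around $(x_d,\eta_d)$, and for bounded velocity and acceleration arguments, $M_i,M_i^{-1},C_i,J_i^{-1},Y_i,h$ are bounded together with their first two derivatives.
\item The linearization of $\dot\eta=h(x_d,\eta)\dot x_d$ along $\eta_d$ is uniformly exponentially stable.
\end{itemize}
\end{definition}

\begin{definition}\label{def:sep}
Let $0<\mu\le1$. A task is \emph{$\mu$-separated} if there are $T,a_0>0$ such that
\begin{align}
\int_t^{t+T}|Y_i^*\vartheta_i|^2&\ge a_0|\vartheta_i|^2,\label{eq:pe}\\
\int_t^{t+T}\Big|\sum_iY_i^*\vartheta_i\Big|^2&\ge\mu^2\int_t^{t+T}\Big|\sum_i\varsigma_iY_i^*\vartheta_i\Big|^2\label{eq:sep}
\end{align}
for all $t\ge0$, all constant vectors $\vartheta_i$ and all signs $\varsigma_i=\pm1$.
\end{definition}

Condition \eqref{eq:sep} limits how completely the erroneous wrenches of different robots can cancel. By convexity it extends to $\varsigma_i\in[-1,1]$. Averaging it over all signs and using \eqref{eq:pe} gives
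\begin{equation}\label{eq:joint}
\int_t^{t+T}\Big|\sum_iY_i^*\vartheta_i\Big|^2\ge\mu^2a_0\sum_i|\vartheta_i|^2 .
\end{equation}
Conversely, if the joint regressor $[Y_1^*,\dots,Y_N^*]$ is bounded and PE, the task is $\mu$-separated for some $\mu>0$. Thus $\mu$ measures joint excitation without reference to the units of the parameters. The critical value will be
\begin{equation}\label{eq:mustar}
\mu^*=\frac{\sqrt{\Lambda_{\max}}-\sqrt{\Lambda_{\min}}}{\sqrt{\Lambda_{\max}}+\sqrt{\Lambda_{\min}}} .
\end{equation}

\section{A Cooperative Turning Task}\label{sec:task}
One family of tasks serves for all the negative results. The object moves in a horizontal plane with pose $x=(p,o)\in\mathbb C\times\mathbb R$, and its center of mass is at $p$. The team is to turn it on the spot:
\[
x_d(t)=(0,\omega t),\qquad \omega>0 .
\]

\subsection{Kinematics}
Robot $i$ is a differential-drive platform with heading $\varphi_i$. It carries one actuated revolute joint, at distance $1/2$ ahead of the axle midpoint, and one link that is clamped to the object. The joint is located at $p_i=p+e^{jo}d_i$, where $|d_i|=1$ and
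\begin{equation}\label{eq:d}
d_1=e^{j\phi/2},\qquad d_2=-e^{-j\phi/2},\qquad|\phi|<\pi/2 .
\end{equation}
So robots 1 and 2 are opposite each other up to a misalignment $\phi$. The other $d_i$ are arbitrary.

If $\ell_i$ is the forward speed of the platform, then $\dot p_i=(\ell_i+j\dot\varphi_i/2)e^{j\varphi_i}$, and the joint rate is $\dot o-\dot\varphi_i$. Hence $J_i$ is invertible everywhere. The posture consists of the angles $\xi_i=\varphi_i-o-\arg d_i$, which satisfy
\begin{equation}\label{eq:xi}
\dot\xi_i=\dot o\,(2\cos\xi_i-1)+2\,\mathrm{Im}(\dot p\,e^{-j\varphi_i}).
\end{equation}
Along $x_d$ the equilibria are $\xi_i=\pm\pi/3$ modulo $2\pi$. We take the exponentially stable one, $\xi_i=\pi/3$, as the nominal posture. All coefficients are smooth and depend on the configuration only through angles, so the task is regular.

\subsection{Regressors}
The masses and inertias of all bodies are arbitrary positive numbers. For $i=1,2$ the only unknown $\theta_i$ is a point mass at $p_i$. The other robots have no unknowns. With $B_i=\partial p_i/\partial x=[\,I_2,\ je^{jo}d_i\,]$,
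\begin{equation}\label{eq:Y}
Y_i=B_i^T\frac{d}{dt}(B_iv_i),\qquad Y_i^*=-\omega^2(e^{j\omega t}d_i,\,0).
\end{equation}
Since $|\vartheta_1d_1\pm\vartheta_2d_2|^2=\vartheta_1^2+\vartheta_2^2\mp2\vartheta_1\vartheta_2\cos\phi$, the task with $\phi\ne0$ is $\mu$-separated with
\begin{equation}\label{eq:muphi}
\mu=\tan(|\phi|/2).
\end{equation}

\subsection{Rotating coordinates}
Put $R(t)=\diag(e^{j\omega t},1)$ and $\Omega=\diag(j\omega,0)$, and write $e=Ry$ with $y=(z,\chi)$. The plant and controller commute with rotations of the plane. Therefore the calibrated closed loop with constant gains is a smooth autonomous system in $(y,\dot y,\tilde\theta,\xi)$. It has $2^N$ \emph{tracking equilibria}, given by $y=\dot y=0$, $\tilde\theta=0$, $\xi_i=\pm\pi/3$.

In rotating coordinates we keep the symbols $M_i,C_i,K_i,Y_i$ for $R^TM_iR$, $R^TC_iR$, $R^TK_iR$, $R^TY_i$. The $(3,3)$ entries are unaffected by this change. At a tracking equilibrium $(M_i)_{33}$ is constant, so skew symmetry gives
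\begin{equation}\label{eq:33}
(C_i)_{33}=0,\qquad (C_i+K_i)_{33}>0 .
\end{equation}

\section{Instability and Convergence Analysis}
\subsection{Failure below the threshold}\label{sec:low}
Number the robots so that $\Lambda_1=\Lambda_{\min}<\Lambda_2=\Lambda_{\max}$, and define
\[
\psi_i=\arg(\Lambda_i+j\omega),\qquad \psi=\psi_1-\psi_2\in(0,\pi/2).
\]
Linearize the calibrated closed loop at any tracking equilibrium. Every term of \eqref{eq:cl} has a factor $s_i$, $\dot s_i$ or $\tilde\theta_i$, so posture deviations do not enter. With $\sigma_i=R^Ts_i=\dot y+(\Omega+\Lambda_i)y$ we obtain
\begin{gather*}
\sum_i\big[M_i\dot\sigma_i+(M_i\Omega+C_i+K_i)\sigma_i\big]=\sum_{i\le2}Y_i\tilde\theta_i,\\
\dot{\tilde\theta}_i=-\Gamma_iY_i^T\sigma_i,\qquad Y_i=-\omega^2(d_i,0).
\end{gather*}
Eliminating $\tilde\theta$ shows that $\nu>0$ is an eigenvalue whenever $\det\Delta(\nu)=0$, where
\begin{align*}
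\Delta(\nu)={}&\sum_i\big[M_i(\nu+\Omega)+C_i+K_i\big](\nu+\Omega+\Lambda_i)\\
&+\frac{\omega^4}{\nu}\diag(\Pi,0),\\
\Pi={}&\sum_{i\le2}\Gamma_id_id_i^T(\Lambda_i+j\omega)\in\mathbb R^{2\times2}.
\end{align*}
The matrix $\Pi$ factors as
\[
[d_1,d_2]\,\diag(\Gamma_1,\Gamma_2)\,[(\Lambda_1-j\omega)d_1,\ (\Lambda_2-j\omega)d_2]^T .
\]
Using $\det[a,b]=\mathrm{Im}(\bar ab)$ and \eqref{eq:d},
\begin{equation}\label{eq:det}
\det\Pi=\Gamma_1\Gamma_2|\Lambda_1+j\omega||\Lambda_2+j\omega|\sin\phi\,\sin(\phi-\psi).
\end{equation}
As $\nu\to\infty$, $\nu^{-6}\det\Delta(\nu)\to\det M>0$. Since the third column of $\Omega$ is zero,
\[
\lim_{\nu\downarrow0}\nu^2\det\Delta(\nu)=\omega^8\det\Pi\,\sum_i\Lambda_i(C_i+K_i)_{33}.
\]
By \eqref{eq:33} and \eqref{eq:det}, this limit is negative whenever
\begin{equation}\label{eq:window}
0<\phi<\psi .
\end{equation}
Under \eqref{eq:window}, every tracking equilibrium therefore has a positive real eigenvalue, whatever the inertias and the constant gains are. This leads to the first result.

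\begin{theorem}\label{th:low}
Let $N\ge2$, let the slopes not all be equal, and let $0<\mu<\mu^*$. The turning task with $\omega=\sqrt{\Lambda_{\min}\Lambda_{\max}}$ and $\phi=2\arctan\mu$ is regular and $\mu$-separated. For every communication graph and all constant gains, the calibrated closed loop has the following properties.
\begin{itemize}
\item[(i)] Its linearization at the desired motion with correct parameter estimates has a positive real eigenvalue.
\item[(ii)] The initial states $(e,\dot e,\tilde\theta,\xi)$ from which $(e,\dot e)\to0$ form a set of Lebesgue measure zero.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is completed in Appendix~A.
\end{proof}

\begin{remark}
The mechanism is visible at $\phi=\psi$. Let the center of the object run on a small circle at rate $\omega$. The vectors $s_1$ and $s_2$ then differ in direction by $\psi$, and for a suitable phase each is orthogonal to its own regressor. Neither robot updates its estimate. Yet the two regressors span the plane, so the two estimation errors can supply whatever force sustains the circling.
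\end{remark}

\begin{remark}
The instability persists if further inertial parameters of the robots and the object are adapted with small enough gains. The identity $(C_i)_{33}=0$ holds for all parameter values, so each additional nominal regressor column has zero third entry. Such columns only perturb $\Pi$, and $\det\Pi<0$ is an open condition. Parameter projection does not affect (i) when the true parameters are interior to the admissible set.
\end{remark}

\subsection{Convergence above the threshold}
We return to a general calibrated team. Choose weights $c_i>0$ with sum one, and set
\[
\lambda=\sum_ic_i\Lambda_i,\qquad a_i=\frac{\Lambda_i+\lambda}{2\lambda},\qquad r_i=\frac{\Lambda_i-\lambda}{\Lambda_i+\lambda}.
\]
With $s=\dot e+\lambda e$ and $\bar s=\lambda e-\dot e$,
\begin{equation}\label{eq:split}
s_i=a_i(s+r_i\bar s),\qquad \sum_ic_is_i=s .
\end{equation}
The map from $s$ to $\bar s$ is all-pass, so $r=\max_i|r_i|$ measures the disagreement between the sliding variables. The weights can be chosen to give $\lambda=\sqrt{\Lambda_{\min}\Lambda_{\max}}$, and then $r=\mu^*$.

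\begin{theorem}\label{th:up}
Consider a calibrated team and a regular, $\mu$-separated task with $\mu>r$. Put $K_{s,i}=kc_i$ and fix all other constant gains arbitrarily. For every $B>0$ there is $k_0$ such that the following holds for $k\ge k_0$. If $|\tilde\theta(0)|\le B$ and
\[
|e(0)|+|\dot e(0)|+|\eta(0)-\eta_d(0)|\le B/\sqrt k,
\]
then $e$, $\dot e$, $\tilde\theta$, $\eta-\eta_d$ and all $F_{I,i}$ converge to zero exponentially. With suitable weights, this applies whenever $\mu>\mu^*$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

Theorems~\ref{th:low} and~\ref{th:up} identify \eqref{eq:mustar} as the exact worst-case threshold. They do not say that every task below it is unstable, and they leave the case $\mu=\mu^*$ open.

\subsection{Equal slopes and uncertain kinematics}
The robots could agree on one slope beforehand. Kinematic uncertainty, however, recreates the disagreement.

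Take the turning task with $N=2$, $\Lambda_1=\Lambda_2=\Lambda$, $\mathcal N_1=\emptyset$ and $\mathcal N_2=\{1\}$. Robot 1 is calibrated. Robot 2 models its Jacobian as $\diag(\theta_k,1)\bar J_2$, where $\bar J_2$ is known and $\theta_k\in\mathbb C$ has true value $1$. The modulus of $\theta_k$ is a common scale factor of the robot's lengths. Its argument is an offset in the odometric heading.

Write $\hat\theta_k=1+\kappa$ and $\tilde x_{o,2}=(w,0)$, and drop the index 2 from $\alpha_2,\varepsilon_2,\Gamma_{k,2}$. Then $E_2=\diag(1+\kappa,1)$, and \eqref{eq:obs} becomes
\begin{equation}\label{eq:kin}
\dot w=-\alpha w+\kappa\dot p,\qquad \dot\kappa=-\Gamma_k\big(\overline{\dot p}\,w\big).
\end{equation}

Suppose the team starts on the nominal motion with $w(0)=0$ and $|\tilde\theta(0)|\le1$. If $\kappa(0)=0$, Remark~\ref{rem:common} and \eqref{eq:FI}--\eqref{eq:cl} give $F_{I,i}=O(|\tilde\theta(0)|)$, uniformly in $t$ and $\phi$. No uniform bound survives when small $\kappa(0)$ is allowed.

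\begin{theorem}\label{th:kin}
In this setting fix any $\Lambda,\omega>0$ and any constant gains, which may be identical for the two robots. For all $\epsilon,B>0$ there are a misalignment $\phi\ne0$, a time $t_1$ and a solution such that:
\begin{itemize}
\item[(i)] it starts on the nominal motion with zero observer error and $|\tilde\theta(0)|+|\kappa(0)|\le\epsilon$;
\item[(ii)] $|e(t)|+|\dot e(t)|\le\epsilon$ for $0\le t\le t_1$;
\item[(iii)] $|F_{I,1}(t_1)|\ge B$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~C.
\end{proof}

\begin{remark}
The observer, the kinematic adaptation and the cross-coupling term are all active here. The mass estimates drift at a rate that is linear in the tracking error, whereas \eqref{eq:kin} corrects the kinematics at a quadratic rate. Accurate tracking thus prevents the calibration that would stop the drift.
\end{remark}

\subsection{State-dependent robust gains}\label{sec:rob}
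Let $F_{s,i}$ be the wrench that robot $i$ exerts on the object. For a calibrated team, the gain condition in the stability proof of~\cite{RH} is
\begin{equation}\label{eq:dom}
k_{r,i}\,|s_i|\ge|F_{s,i}|\qquad\text{whenever }s_i\ne0 .
\end{equation}
The substitute suggested there for implementation, taken with equality, is
\begin{equation}\label{eq:sm}
k_{r,i}=k_{rc}/|s_i|,\qquad k_{rc}>0\ \text{constant}.
\end{equation}
In a rigid grasp $F_{s,i}$ depends instantaneously on the inputs. Condition \eqref{eq:dom} therefore creates an algebraic loop like the one in the Painlev\'e paradox of Coulomb friction~\cite{CV}.

\begin{theorem}\label{th:rob}
Consider the calibrated turning task with $\Lambda_1<\Lambda_2$, any $\omega>0$, and any constant values of the gains other than $k_{r,i}$.
\begin{itemize}
\item[(i)] Under \eqref{eq:dom}, for every $\phi$ there are initial states arbitrarily close to the nominal tracking equilibrium from which no solution has bounded contact wrenches on any interval $[0,t_1]$, $t_1>0$.
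\item[(ii)] Under \eqref{eq:sm}, for every $k_{rc}$ there are $\phi\neq0$ and a solution along which $|e|$ is a nonzero constant.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~D.
\end{proof}

Part (i) shows that the boundedness assertion of~\cite{RH} cannot hold for all initial states when the slopes differ. Part (ii) uses parameter errors that grow with $k_{rc}$. It excludes a global guarantee for \eqref{eq:sm}, but not a local one.

\section{Illustration}
The following values are computed from \eqref{eq:mustar} and \eqref{eq:window}; no simulation is involved. At $\omega=\sqrt{\Lambda_1\Lambda_2}$ one has $\sin\psi=(\Lambda_2-\Lambda_1)/(\Lambda_2+\Lambda_1)$.
\begin{center}
\begin{tabular}{ccc}
\hline
$\Lambda_2/\Lambda_1$ & $\mu^*$ & unstable misalignments\\
\hline
1.1 & 0.024 & $0<\phi<2.7^\circ$\\
2 & 0.172 & $0<\phi<19.4^\circ$\\
4 & 0.333 & $0<\phi<36.8^\circ$\\
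\hline
\end{tabular}
\end{center}
Fast rotation is not needed, because \eqref{eq:window} applies at every $\omega$. For slopes of $5$ and $10\ \mathrm s^{-1}$ and $\omega=1$ rad/s, every misalignment strictly between $0$ and $5.5^\circ$ is unstable for all constant gains.

\section{Conclusion}
With constant gains, the cooperation scheme of~\cite{RH} cannot combine independently chosen slopes with freedom from excitation. For calibrated nonredundant teams with exact allocation and constant load shares, the worst-case excitation threshold is $\mu^*$, whatever the size of the team. A common slope makes this threshold zero. Even then, arbitrarily small kinematic errors rule out an internal wrench bound that is uniform over grasp geometries. Whether the same threshold suffices for redundant robots remains open.

\appendix
\subsection{Proof of Theorem~\ref{th:low}}
\begin{proof}
For $\omega=\sqrt{\Lambda_1\Lambda_2}$ we have $\tan\psi_1=\sqrt{\Lambda_2/\Lambda_1}$ and $\psi_2=\pi/2-\psi_1$. Thus
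\[
\tan(\psi/2)=\tan(\psi_1-\pi/4)=\mu^*,
\]
and \eqref{eq:window} holds. Regularity and separation were shown in Section~\ref{sec:task}, and (i) in Section~\ref{sec:low}. It remains to prove (ii).

\emph{Step 1: Every solution with $(e,\dot e)\to0$ converges to a tracking equilibrium.} Along such a solution $Y_i-Y_i^*\to0$ and $\dot{\tilde\theta}\to0$. In the fixed frame, \eqref{eq:cl} gives
\[
\ddot e=(A(t)+o(1))\tilde\theta+o(1),\qquad A=M^{-1}[Y_1^*,Y_2^*].
\]
The matrix $A(t)$ is Lipschitz in $t$, because all velocities are bounded. Its smallest singular value is at least some $c>0$, because $d_1,d_2$ are independent over $\mathbb R$. Integrating over an interval of sufficiently small fixed length $\tau$ gives, for large $t$,
\[
|\dot e(t+\tau)-\dot e(t)|\ge\tfrac12c\tau|\tilde\theta(t)|-o(1).
\]
Hence $\tilde\theta\to0$.

By \eqref{eq:xi}, $\dot\xi_i=\omega(2\cos\xi_i-1)+o(1)$. Fix small neighborhoods of $\pm\pi/3$ on the circle. Outside them, for large $t$, the angle moves toward $\pi/3$ with speed bounded below. It therefore eventually remains in one of the two neighborhoods. As these are arbitrarily small, $\xi_i$ converges to $\pi/3$ or $-\pi/3$.

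\emph{Step 2: These solutions form a null set.} We use the center-stable manifold theorem~\cite[Thm.~III.7]{Shub} in the following form. If an equilibrium of a smooth vector field has an eigenvalue with positive real part, then all forward orbits that stay in a small neighborhood of it lie in a $C^1$ submanifold of positive codimension.

By Section~\ref{sec:low}, this applies to each of the $2^N$ tracking equilibria. An orbit converging to one of them meets the corresponding submanifold at an integer time. The time-$n$ flow maps are diffeomorphisms on their open domains. The initial states in question therefore lie in a countable union of null sets.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}
\begin{proof}
\emph{Step 1: A Lyapunov function.} Choose $\rho\in(r^2/\mu^2,1)$ and define
\begin{gather*}
f=\sum_iY_i^*\tilde\theta_i,\qquad g=\sum_ir_iY_i^*\tilde\theta_i,\qquad\tilde\eta=\eta-\eta_d,\\
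q=ke,\qquad u=ks-f,\qquad Z=(q,u,\tilde\theta).
\end{gather*}
Let $Q(t)$ be the symmetric matrix with
\[
\tilde\theta^TQ\tilde\theta=\tfrac12\big(|f|^2-|g|^2/\rho\big).
\]
By \eqref{eq:sep} and \eqref{eq:joint}, its mean $\bar Q(t)$ over $[t,t+T]$ satisfies
\[
\bar Q(t)\succeq\frac{a_0}{2T}\Big(\mu^2-\frac{r^2}{\rho}\Big)I\succ0 .
\]
The matrix
\[
S(t)=-\frac1T\int_t^{t+T}(t+T-\tau)Q(\tau)\,d\tau
\]
is bounded and satisfies $\dot S=Q-\bar Q$.

Let $A_\eta(t)$ be the matrix of the posture linearization. By regularity there is a bounded, uniformly positive definite $P(t)$ with $\dot P+A_\eta^TP+PA_\eta=-I$. Set
\begin{align*}
V={}&\frac k2\sum_ia_i^{-1}\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i,\\
U={}&V+\frac{u^TMu}{k}+\frac{(1+\rho)\lambda}{2}|q|^2\\
&+\tilde\theta^TS\tilde\theta+k^{3/2}\tilde\eta^TP\tilde\eta,\\
W={}&k|\tilde\theta|^2+|u|^2/k+|q|^2+k^{3/2}|\tilde\eta|^2 .
\end{align*}
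For large $k$ we have $m_1W\le U\le m_2W$ in the tube of Definition~\ref{def:reg}, with $m_1,m_2>0$ independent of $k$. The initial conditions give $W(0)\le B_1k$, with $B_1$ independent of $k$.

We work in the region $W\le2(m_2/m_1)B_1k$. All implied constants below are independent of $k$ and $t$. In this region $\tilde\theta$ and $\dot e$ are bounded, $e=O(k^{-1/2})$ and $\tilde\eta=O(k^{-1/4})$. In particular, the region lies inside the tube for large $k$.

\emph{Step 2: Its derivative.} Put $\delta=k^{-1/4}$. The vectors $e,\dot e,s_i,\dot{\tilde\theta}$ are all $O(|Z|/k)$. Consequently $\dot f=O(|Z|)$, and
\[
(Y_i-Y_i^*)\tilde\theta_i=O\big((|e|+|\dot e|+|\tilde\eta|)|\tilde\theta|\big)=O(\delta|Z|).
\]
By \eqref{eq:cl} and \eqref{eq:split}, $M\dot s=-u+O(\delta|Z|)$. Hence $k^{-1}M\dot u=-u+O(\delta|Z|)$. As $\dot M$ is bounded,
\begin{equation}\label{eq:B1}
\frac{d}{dt}\frac{u^TMu}{k}=-2|u|^2+O(\delta|Z|^2).
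\end{equation}

The update law and \eqref{eq:split} give
\[
\dot V=-f^T(ks)-g^T(k\bar s)+O(\delta|Z|^2).
\]
For the two main terms we use
\begin{align*}
-f^T(ks)&=\tfrac12\big(|u|^2-|f|^2-|ks|^2\big),\\
-g^T(k\bar s)&\le\tfrac12\big(|g|^2/\rho+\rho|k\bar s|^2\big).
\end{align*}
Inserting $ks=\dot q+\lambda q$ and $k\bar s=\lambda q-\dot q$ yields
\begin{equation}\label{eq:B2}
\begin{aligned}
\dot V\le{}&\tfrac12|u|^2-\tilde\theta^TQ\tilde\theta-\tfrac{1-\rho}{2}\big(|\dot q|^2+\lambda^2|q|^2\big)\\
&-(1+\rho)\lambda\,q^T\dot q+O(\delta|Z|^2).
\end{aligned}
\end{equation}
Next,
\begin{equation}\label{eq:B3}
\frac{d}{dt}\tilde\theta^TS\tilde\theta=\tilde\theta^T(Q-\bar Q)\tilde\theta+O(|Z|^2/k).
\end{equation}
Finally, $\dot{\tilde\eta}=A_\eta\tilde\eta+O(|\tilde\eta|^2+|Z|/k)$. For large $k$, Young's inequality gives
\begin{equation}\label{eq:B4}
k^{3/2}\frac{d}{dt}\tilde\eta^TP\tilde\eta\le-\tfrac12k^{3/2}|\tilde\eta|^2+O(k^{-1/2}|Z|^2).
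\end{equation}

Add \eqref{eq:B1}--\eqref{eq:B4} and the derivative of the $|q|^2$ term of $U$. The terms in $q^T\dot q$ and $Q$ cancel, leaving
\begin{align*}
\dot U\le{}&-\tfrac32|u|^2-\tilde\theta^T\bar Q\tilde\theta-\tfrac{1-\rho}{2}\lambda^2|q|^2\\
&-\tfrac12k^{3/2}|\tilde\eta|^2+O(\delta|Z|^2).
\end{align*}
For large $k$ this is at most $-cU/k$ with $c>0$. The solution therefore satisfies $W\le(m_2/m_1)B_1k$, never leaves the region, and converges exponentially. By \eqref{eq:cl} so does $\ddot e$, and by \eqref{eq:FI} so do the internal wrenches.
\end{proof}

\subsection{Proof of Theorem~\ref{th:kin}}
\begin{proof}
\emph{Step 1: Fast and slow variables.} Let $\iota=\int_0^tw$ and
\[
\Xi=\alpha\iota+w-\kappa p .
\]
By \eqref{eq:kin}, $\dot\Xi=-\dot\kappa p$, and the initial conditions give $\Xi(0)=0$. By \eqref{eq:ctrl}, the translational part of $s_2$ is
\begin{equation}\label{eq:s2}
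\dot p+(1+\kappa)^{-1}\big[\Lambda p+(\varepsilon+\Lambda)w+\Lambda\varepsilon\iota\big].
\end{equation}
Its rotational part is that of $s_1=\dot e+\Lambda e$.

Eliminate $\iota$ in favor of $\Xi$, and express $w$ and $\Xi$ in the rotating frame. Put $\tilde\theta_1=b+a$, $\tilde\theta_2=b-a$ and
\[
X=(y,\ \dot y,\ w,\ a,\ \xi_1-\pi/3,\ \xi_2-\pi/3).
\]
The closed loop is autonomous in $(X,b,\kappa,\Xi)$. For small $\kappa$ it is smooth in these variables and in $\phi$. With nominal regressors, the net erroneous force is
\begin{equation}\label{eq:net}
-2\omega^2\big(a\cos(\phi/2)+jb\sin(\phi/2)\big),
\end{equation}
and the net erroneous torque is zero. Thus, for $\phi=0$, the point $X=0$, $\Xi=0$ is an equilibrium for every $(b,\kappa)$.

Set $b_1=B/\omega^2+1$ and $\mathcal I=[0,b_1+1]$. Taylor expansion gives, uniformly for $b\in\mathcal I$ and small $\kappa$,
\begin{equation}\label{eq:sf}
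\begin{aligned}
\dot X&=A(b,\kappa)X+\phi b\,g+O(|X|^2+\phi^2+|\Xi|),\\
\dot b&=c(\kappa)^TX+O(|X|^2+\phi^2+|\Xi|),\\
\dot\kappa&=O(|X|^2),\qquad|\Xi(t)|\le\textstyle\int_0^tO(|X|^3).
\end{aligned}
\end{equation}
The constant vector $g$ represents the wrench $(-j\omega^2,0)$ on the right side of \eqref{eq:cl}.

We also need one identity. For $\phi=0$ we have $\sum_iB_i^TB_i=2I_3$ and $\sum_iB_i^T\dot B_i=0$. By \eqref{eq:Y}, in the fixed frame,
\begin{equation}\label{eq:sumY}
Y_1+Y_2=2\dot v\qquad\text{whenever }v_1=v_2=v .
\end{equation}

\emph{Step 2: The matrix $A$ is Hurwitz.} First let $\kappa=0$ and $b\ge0$. In $\dot X=AX$ the variable $w$ decays on its own. The posture errors have stable diagonal entries and do not enter the other equations, because $Y_i$ does not depend on the posture.

It therefore suffices to consider the remaining block with $w=0$, where $s_1=s_2=s$. By \eqref{eq:sumY}, this block reads in the fixed frame
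\begin{gather*}
M\dot s+(C+K)s=-2b\Lambda\dot e+2aY_1^*,\\
\dot a=-\tfrac12(\Gamma_1+\Gamma_2)Y_1^{*T}s .
\end{gather*}
The nonnegative function
\[
\tfrac12s^TMs+b\Lambda^2|e|^2+\frac{2a^2}{\Gamma_1+\Gamma_2}
\]
has derivative $-s^TKs-2b\Lambda|\dot e|^2$. So $s$, and hence $e$, is square integrable. In the rotating frame $y$ is then a square integrable exponential polynomial, and it decays with all its derivatives. The first equation now gives $a\to0$.

Thus $A(b,0)$ is Hurwitz. By compactness, $A(b,\kappa)$ is Hurwitz for all $b\in\mathcal I$ when $|\kappa|$ is small enough.

\emph{Step 3: The drift does not vanish.} Define
\[
H=\frac{\Lambda(\varepsilon-\alpha)+j\varepsilon\omega}{\alpha+j\omega}\ne0 .
\]
Choose $\kappa_0$ small enough for Step 2, with $|\kappa_0|\le\epsilon/2$, such that the numbers
\[
n_1=\Lambda+j\omega,\qquad n_2=n_1+\frac{\kappa_0H}{1+\kappa_0}
\]
are independent over $\mathbb R$. Put
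\[
X_0(b)=-A(b,\kappa_0)^{-1}g,\qquad D(b)=c(\kappa_0)^TX_0(b).
\]
We claim that $D$ has no zero in $\mathcal I$.

At the steady state $X_0(b)$ of the linear equations we have $\dot y=0$ and, in the rotating frame,
\[
w=\frac{j\omega\kappa_0z}{\alpha+j\omega},\qquad
\iota=\frac{\kappa_0z-w}{\alpha}=\frac{\kappa_0z}{\alpha+j\omega}.
\]
By \eqref{eq:s2}, the translational part of the $i$th sliding variable is $n_iz$.

Suppose $D(b)=0$. Then the linearized rates of both $a$ and $b$ vanish. Since $d_1=1$ and $d_2=-1$, the update laws give $\mathrm{Re}(n_1z)=\mathrm{Re}(n_2z)=0$. Hence $z=0$ and $w=\iota=0$. The reference velocities are now equal and constant, so by \eqref{eq:sumY} the term $b(Y_1+Y_2)$ contributes nothing.

The linearized first equation of \eqref{eq:cl} becomes
\[
\Lambda\chi\,(C+K)(0,0,1)^T=\big(-\omega^2(2a+j),\ 0\big).
\]
Its third row and \eqref{eq:33} give $\chi=0$. Then $2a+j=0$, which is impossible for real $a$. This proves the claim. We give $\phi$ the sign of $D$.

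\emph{Step 4: The solution follows the drift.} Let $b_0=\min(\epsilon/4,1/2)$. The solution of
\[
d\bar b/d\tau=\bar b\,|D(\bar b)|,\qquad\bar b(0)=b_0,
\]
reaches $b_1$ at a finite time $\tau_1$. Put $t_1=\tau_1/|\phi|$, and start the closed loop at $X=0$, $\Xi=0$, $b=b_0$, $\kappa=\kappa_0$. This gives (i).

For a constant $L$ to be chosen, consider the maximal interval $[0,t^*]\subseteq[0,t_1]$ on which $|X|\le L|\phi|$ and $b\in\mathcal I$. On this interval \eqref{eq:sf} gives
\[
\kappa-\kappa_0=O(\phi),\qquad\Xi=O(\phi^2),\qquad\dot b=O(\phi),
\]
with constants that may depend on $L$. Therefore $Z=X-\phi bX_0(b)$ satisfies
\[
\dot Z=A(b,\kappa_0)Z+O(\phi^2).
\]

Let $P(b)\succ0$ solve $A^TP+PA=-I$ for $A=A(b,\kappa_0)$. Its time derivative is $O(\phi)$. Differentiating $Z^TPZ$ shows that, for small $|\phi|$,
\[
|Z(t)|\le C_0|\phi|e^{-c_0t}+O(\phi^2),
\]
where $C_0,c_0>0$ do not depend on $L$. Take $L=C_0+\max_{\mathcal I}|bX_0(b)|+1$. Then $|X|<L|\phi|$ on $[0,t^*]$ for small $|\phi|$. Moreover,
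\[
\dot b=|\phi|\,b\,|D(b)|+O\big(|\phi|e^{-c_0t}+\phi^2\big).
\]
Gronwall's inequality gives $b(t)=\bar b(|\phi|t)+O(\phi)$, so $b$ stays in the interior of $\mathcal I$. Hence $t^*=t_1$.

It follows that $e,\dot e,s_1,\dot s_1$ and $a$ are $O(\phi)$ on $[0,t_1]$. By \eqref{eq:FI} and \eqref{eq:Y},
\[
|F_{I,1}(t_1)|=\omega^2b_1+O(\phi)=B+\omega^2+O(\phi).
\]
Both (ii) and (iii) hold for small $|\phi|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rob}}
\begin{proof}
\emph{Part (i).} The object has a constant inertia matrix $M_o\succ0$ and no Coriolis term. Thus $F_{s,i}=F_{I,i}+\beta_iM_o\ddot e$, and the robot's own inertia is $M_{r,i}=M_i-\beta_iM_o\succ0$. Near the nominal motion, \eqref{eq:FI} gives
\[
M_{r,i}\ddot e=Y_i\tilde\theta_i-k_{r,i}s_i-F_{s,i}+O(|e|+|\dot e|).
\]
Condition \eqref{eq:dom} implies $s_i^T(k_{r,i}s_i+F_{s,i})\ge0$. Multiplying by $s_i^T$ and adding for $i=1,2$ yields
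\begin{equation}\label{eq:jam}
\begin{aligned}
&(M_{r,1}s_1+M_{r,2}s_2)^T\ddot e\\
&\qquad\le\sum_{i\le2}s_i^TY_i\tilde\theta_i+C'(|e|^2+|\dot e|^2)
\end{aligned}
\end{equation}
for a constant $C'$.

Take the nominal initial posture. Given $e(0)$, choose $\dot e(0)$ so that $M_{r,1}s_1+M_{r,2}s_2=0$. Since $s_2=s_1+(\Lambda_2-\Lambda_1)e$, this means
\[
s_1=-(\Lambda_2-\Lambda_1)(M_{r,1}+M_{r,2})^{-1}M_{r,2}\,e .
\]
The matrix on the right is invertible. We can therefore take $e(0)=\delta^2e_0$, with $e_0$ fixed and $\delta>0$ small, so that $s_1(0)=-\delta^2Y_1^*(0)+O(\delta^4)$. Take also $\tilde\theta(0)=(\delta,0)$.

At $t=0$ the right side of \eqref{eq:jam} equals $-\omega^4\delta^3+O(\delta^4)<0$, while the coefficient of $\ddot e$ vanishes. Both are continuous along any solution. Hence $\ddot e$ cannot be essentially bounded near $t=0$. Since $M_o\ddot e=\sum_iF_{s,i}$, neither can the contact wrenches.

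\emph{Part (ii).} We seek an equilibrium in the rotating frame with $y=\delta(e^{j\upsilon},\chi_0)$ and small $\delta>0$. By the implicit function theorem, \eqref{eq:xi} has a steady posture near $\pi/3$ that depends smoothly on $(y,\phi)$. The sliding variables are $\delta\sigma_i^0$, where
\[
\sigma_i^0=\big((\Lambda_i+j\omega)e^{j\upsilon},\ \Lambda_i\chi_0\big)\ne0 .
\]
Put $K_i^0=K_i-k_{r,i}I$. The equilibrium conditions are $Y_i^T\sigma_i^0=0$ for $i=1,2$ and
\[
\sum_{i\le2}Y_i\tilde\theta_i=\sum_i\Big[\frac{k_{rc}\sigma_i^0}{|\sigma_i^0|}+\delta(M_i\Omega+C_i+K_i^0)\sigma_i^0\Big].
\]
These are five equations for $(\upsilon,\phi,\chi_0,\tilde\theta_1,\tilde\theta_2)$, and they are smooth in $\delta$ at $\delta=0$.

At $\delta=0$ the first two reduce to
\[
\cos(\psi_1+\upsilon-\phi/2)=\cos(\psi_2+\upsilon+\phi/2)=0 .
\]
They have the nondegenerate solution $\phi=\psi$, $\upsilon=(\pi-\psi_1-\psi_2)/2$. The torque equation reduces to $\chi_0\sum_i\Lambda_i/|\sigma_i^0|=0$, which has the simple root $\chi_0=0$. The two force equations then determine $\tilde\theta$, because $d_1,d_2$ are independent.

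The Jacobian of the five equations is block triangular and invertible. So an equilibrium exists for all small $\delta>0$. Along the corresponding solution, $|e|=\delta(1+\chi_0^2)^{1/2}$ is a nonzero constant.
\end{proof}

\end{document}
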